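\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}

\title{Oracle concentration rates in spatio-temporal Hawkes processes\\ with sequence-specific backgrounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ spatio-temporal Hawkes sequences that share a triggering kernel but not a background rate. The backgrounds are unknown H\"older functions and produce on average a bounded number of events each, so they cannot be estimated. We prove that the kernel can nevertheless be recovered in supremum norm at the rate $(\log n/n)^{\alpha/(2\alpha+d+1)}$. This is the minimax rate for an $\alpha$-smooth kernel when the backgrounds are known. The backgrounds may be somewhat rougher than the kernel, and no law is postulated for them. The same result holds for one long record whose background changes on the time scale of the excitation. The rate is attained by a moment estimator and by a generalised posterior with a Gaussian prior. We require that excitation starts immediately. The jump of the kernel at lag zero then serves as an instrument, which identifies the kernel at all lags from three moments. For smooth kernels with a latent period we show that no polynomial rate is attainable, even in a one-parameter family.
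\end{abstract}

\tableofcontents

\section{Introduction}

A Hawkes process \cite{hawkes} attributes each event to one of two causes. The event is either an immigrant, generated by a background rate, or the child of an earlier event, generated by a triggering kernel \cite{oakes}. Spatio-temporal versions are fitted to earthquakes, crime and infectious disease \cite{reinhart}, very often in order to tell these two causes apart.

The obstacle is that an unobserved, changing background also produces clusters. This is the classical problem of true and apparent contagion \cite{feller}. Ignoring such changes can make a process with no excitation look nearly critical \cite{filimonov}. In time alone the ambiguity can be complete: Petrillo \cite{petrillo} showed that a stationary Hawkes process with a nonzero continuous kernel has the law of a Cox process exactly when the kernel is exponential. A common remedy is to model the background as a log-Gaussian field \cite{mohler,coxhawkes}. It is then unclear how much of the fitted excitation comes from the data and how much from that choice of law.

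In Bayesian theory, posterior contraction is known for temporal processes with constant backgrounds \cite{donnet,sulem}, as is a Bernstein--von Mises theorem \cite{duverger}. Our starting point is the work of Miscouridou and Sulem \cite{ms}, who treat $n$ independent spatio-temporal sequences with a kernel of finite range. For an $\alpha$-smooth background and kernel in $d$ spatial dimensions, they give the $L_1$ rate $n^{-\alpha/(2\alpha+d+1)}$ up to logarithms. In their model every sequence has exactly the same background. It can therefore be learned, and all remaining clustering is assigned to the kernel.

Frequentist rates for the kernel likewise concern backgrounds that can be learned, because they are constant \cite{rbs} or vary slowly relative to the excitation \cite{mammen}. Several works go beyond this. Jitter methods test for dependence under a separation of time scales \cite{jitter}. Chen et al.\ \cite{chen} quantify and reduce the bias that a fluctuating background causes in cross-excitation. Mossel and Sridhar \cite{mossel} detect which components of a non-stationary multivariate process excite one another. Jung and Lee \cite{jung} extend the cumulant method of \cite{achab} to one latent factor. They obtain generic local identification of the integrated kernels for two or three components, but not of the kernel shapes.

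As far as we know, these results leave open how accurately the whole kernel can be estimated when the background cannot be learned. With one background per sequence this is an incidental parameter problem \cite{neyman} in which every nuisance parameter is a function. One might expect inconsistency, or at least a large loss in the rate.

\paragraph{Contribution.}
We show that there is no loss in the rate if excitation starts immediately and the smoothness $\beta$ of the backgrounds exceeds $\frac{d+2}{2d+2}\alpha$. This covers the case $\beta=\alpha$ of \cite{ms}, and for planar data it only requires $\beta>2\alpha/3$. For every $\beta>0$ we obtain a polynomial rate. The bounds are in supremum norm and uniform over the backgrounds, and they also hold for a single long record. We then show that the condition on the onset cannot simply be dropped: with a latent period, no polynomial rate is possible.

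The argument uses the order of two nearly simultaneous events at different places. A smooth background is indifferent to this order, so any discontinuity in it is due to triggering. Triggered events act as small randomised interventions, and what follows them reveals the kernel at every lag. The use of quick succession to separate an effect from heterogeneity is due, in duration models, to Abbring and van den Berg \cite{abbring}. It is akin to regression discontinuity \cite{hahn}, and to the use of neuronal refractoriness as an instrument \cite{lepperod}. What we add is a third-order identity that carries the information from lag zero to all lags, and a stability bound strong enough to preserve the rate.

Section~\ref{sec:setup} describes the model and the method, and Section~\ref{sec:results} states the results. They are proved in Section~\ref{sec:proofs}, with auxiliary arguments in the appendices.

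\section{Setup and Methodology}\label{sec:setup}

\subsection{Setup}

Let $d\ge1$, $D=d+1$, $\cX=[0,1]^d$ and $S=[0,1]\times\cX$. A point of space-time is written $x=(t_x,s_x)$, and $|\cdot|$ is the maximum norm. As in \cite{ms}, we fix ranges $0<a,b<1/2$. Put
\[
H=(0,\infty)\times\R^d,\qquad W=(0,a]\times[-b,b]^d .
\]
The norm $\|\cdot\|_{C^\alpha}$ is the sum of the supremum norms of the derivatives up to order $\lceil\alpha\rceil-1$ and of the H\"older seminorms, with exponent $\alpha+1-\lceil\alpha\rceil$, of the highest ones. Candidate kernels belong to
\[
\cF=\{f:\R^D\to\R\ :\ f=0\text{ outside }W,\ \|f\|_{C^\alpha(H)}\le L\}.
\]
They may jump across $t=0$. For a point configuration $N$ we write $(f*N)(x)=\sum_{x'\in N}f(x-x')$.

\begin{definition}
The Hawkes process with background $\mu\ge0$ and kernel $g\ge0$ is the point process $N$ with locations in $\cX$ that starts empty at time $0$ and has conditional intensity $\lambda_x=\mu(x)+(g*N)(x)$.
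\end{definition}

We treat two sampling schemes together.
\begin{itemize}
\item[(R)] \emph{Repeated sequences.} We observe independent Hawkes processes $N^1,\dots,N^n$ on $S$, with kernel $g$ and backgrounds $\mu_1,\dots,\mu_n$.
\item[(L)] \emph{One long record.} We observe one Hawkes process on $[0,n]\times\cX$. Then $N^i$ is the record with the time origin moved to $i-1$, earlier events being kept, and $\mu_i(t,s)=\mu(i-1+t,s)$ on $S$.
\end{itemize}
By window $i$ we mean sequence $i$ in scheme (R), and the period $[i-1,i]$ in scheme (L).

Fix $\alpha,\beta>0$ and let $\kappa=\alpha\vee2\beta$. Choose $\theta$, and define the rate $\epsilon_n$, by
\begin{equation}\label{eq:rate}
\theta\ge\frac D\alpha,\qquad \theta>\frac D\kappa+\frac1{2\beta},\qquad
\epsilon_n=\Big(\frac{\log n}{n}\Big)^{1/(2+\theta)} .
\end{equation}

\begin{assumption}[Kernel]\label{ass:g}
The true kernel satisfies $g\in\cF$, $g\ge0$ and $\|g\|_1\le1-c_0$, where $c_0>0$. Its onset profile $\gamma(u)=g(0+,u)$ satisfies $\gamma(0)\ge c_0$.
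\end{assumption}

\begin{assumption}[Backgrounds]\label{ass:mu}
With $q=\lceil7(2+\theta)\rceil$ and a constant $\underline\mu>0$,
\[
\frac1n\sum_{i=1}^n\|\mu_i\|_{C^\beta(S)}^q\le L^q,\qquad \inf_{x\in S}\frac1n\sum_{i=1}^n\mu_i(x)\ge\underline\mu .
\]
\end{assumption}

The onset condition holds for exponential or Omori decay in time multiplied by a Gaussian profile in space, once these are tapered to a finite range. Assumption~\ref{ass:mu} imposes no common structure on the backgrounds. They are treated as fixed, and random backgrounds drawn before the events are covered by conditioning. The following identifiability statement underlies our results.

\begin{proposition}[Identifiability from three moments]\label{prop:id}
Let $N$ and $N'$ be Hawkes processes on $S$ with kernels $g,g'$ and random backgrounds $\mu,\mu'$ whose $C^\beta$ norms have finite sixth moments. Suppose that $\inf_S\E\mu>0$, that $g$ satisfies Assumption~\ref{ass:g}, and that $g'\in\cF$ is non-negative with $\|g'\|_1<1$. If $N$ and $N'$ have the same first three moment measures, then $g=g'$.
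\end{proposition}

\subsection{Methodology}\label{sec:method}

A marginal likelihood would require a law for the backgrounds. We work instead with the residual measures of a candidate $f\in\cF$,
\[
M^i_f(dx)=N^i(dx)-(f*N^i)(x)\,dx,\qquad x\in S .
\]
If $f=g$, their moments at distinct times are products of backgrounds, and are therefore smooth. If $f\ne g$, they are not. Suppose for instance that $f$ has the correct onset profile. Take $x,y$ at spatial displacement $u=s_y-s_x$ and a later point $z$. We shall see that, as $t_y$ crosses $t_x$, the third moment density jumps by
\begin{equation}\label{eq:jump}
m(x)\gamma(u)A(y,z)-m(y)\gamma(-u)A(x,z).
\end{equation}
Here $m$ is the mean intensity, and $A(x,z)$ equals $(g-f)(z-x)$ plus a term involving shorter lags only. The correlations of the background do not appear. Space is essential, since \eqref{eq:jump} vanishes when $u=0$.

We now define statistics that detect this lack of smoothness. Fix an integer $p\ge\alpha\vee\beta$. In each dimension $j\in\{1,d,D\}$, let $\psi$ be a $C^\infty$ probability density with support in $(0,1)^j$. The dimension will be clear from the argument. Set $\psi_h=h^{-j}\psi(\cdot/h)$ and
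\[
K_h=\sum_{l=1}^{2p}(-1)^{l+1}\binom{2p}{l}\psi_{lh},\qquad\text{so that }\int K_h=1 .
\]
We use the scales
\[
\rho=\frac1{\log n},\qquad h_1=\epsilon_n^{1/\alpha},\qquad h_2=\epsilon_n^{1/\kappa},\qquad h_3=\rho h_2,\qquad h_4=\rho\,\epsilon_n^{1/(2\beta)},
\]
which satisfy $h_1\le h_2$ and $h_4\le h_3$. Jumps in time are detected by $J(r)=K_{h_4}(r)-K_{h_4}(-r)$.

Let $\chi$ be a fixed $C^\infty$ probability density such that $\operatorname{supp}\chi+\overline W$ lies in the interior of $S$. Let $u$ range over $[-b,b]^d\cap n^{-1}\mathbb Z^d$ and $v$ over $W\cap n^{-1}\mathbb Z^D$. Put $x_+=(\frac14,\frac12,\dots,\frac12)$, $x_-=x_++(0,u)$ and
\[
P_u(x,y)=\psi_\rho(x-x_+)\,J(t_y-t_x)\,\psi_\rho(s_y-s_x-u).
\]
The test functions are of three types:
\begin{align*}
\text{type 1:}\quad&\Phi(x,y)=\chi(x)\,(K_{h_1}-K_{h_2})(y-x-v),\\
\text{type 2:}\quad&\Phi(x,y,z)=P_u(x,y)\,\psi_\rho\big(z-x_\sigma+(2\rho,0)\big),&&\sigma\in\{+,-\},\\
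\text{type 3:}\quad&\Phi(x,y,z)=P_u(x,y)\,\psi_{h_3}(z-x-v),&&t_v\ge4ph_3 .
\end{align*}
Type 1 will control the fine detail of $g-f$, type 2 its onset, and type 3 its values at later lags. There are $O(n^{2D})$ test functions. For large $n$ their arguments stay in $S$, away from its boundary, and by \eqref{eq:rate}
\begin{equation}\label{eq:Phi}
\|\Phi\|_1\le C,\qquad\|\Phi\|_\infty\le C\epsilon_n^{-\theta},\qquad\Phi=0\text{ when two arguments have the same time}.
\end{equation}
Let $T_\Phi(f)$ be the average over $i\le n$ of the integral of $\Phi$ against
\[
M_f^i(dx)M_f^i(dy),\qquad M_f^i(dx)M_f^i(dy)N^i(dz),\qquad M_f^i(dx)M_f^i(dy)M_f^i(dz)
\]
for types 1, 2 and 3 respectively. Our criterion is $T_n(f)=\max_\Phi|T_\Phi(f)|$.

The set $\cF$ is compact for $\|\cdot\|_\infty$ and $T_n$ is continuous, so there is a measurable minimiser $\hat g$. Given a prior $\Pi$ on $\cF$, we also form a generalised posterior in the manner of \cite{ch},
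\begin{equation}\label{eq:post}
\Pi_n(df\mid N)\ \propto\ \exp\{-nT_n(f)^2\}\,\Pi(df).
\end{equation}

\section{Posterior concentration}\label{sec:results}

\subsection{General results}

Constants $C,c,n_0$ may depend on $d,a,b,\alpha,\beta,\theta,L,c_0,\underline\mu$ and on $p,\psi,\chi$. They do not depend on $g$, $f$, $n$ or the backgrounds. Our main result is that the criterion behaves like the distance to the true kernel.

\begin{theorem}[Oracle rate]\label{thm:main}
Under Assumptions~\ref{ass:g} and~\ref{ass:mu}, in either scheme and for $n\ge n_0$, the following holds with probability at least $1-C/n$. For all $f\in\cF$,
\begin{equation}\label{eq:main}
\|f-g\|_\infty\le C\{T_n(f)+\epsilon_n\}\qquad\text{and}\qquad T_n(f)\le C\{\|f-g\|_\infty+\epsilon_n\}.
\end{equation}
In particular $\|\hat g-g\|_\infty\le C\epsilon_n$. If $\beta>\frac{d+2}{2d+2}\,\alpha$, one may take
\[
\epsilon_n=\Big(\frac{\log n}{n}\Big)^{\alpha/(2\alpha+d+1)} .
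\]
\end{theorem}

The same bound follows for the $L_1$ error and for the branching ratio $\|g\|_1$. Since \eqref{eq:main} is uniform in $f$, posterior concentration needs only a prior mass condition.

\begin{proposition}[Concentration in supremum norm]\label{prop:post}
Suppose in addition that $\Pi(\|f-g\|_\infty\le c_2\epsilon_n)\ge e^{-c_2n\epsilon_n^2}$ for a constant $c_2$. Then there is a constant $M$ such that, with probability at least $1-C/n$,
\[
\Pi_n(\|f-g\|_\infty>M\epsilon_n\mid N)\le e^{-n\epsilon_n^2}.
\]
\end{proposition}

A standard argument confirms that knowing the backgrounds would not improve the rate.

\begin{proposition}[Optimality]\label{prop:lower}
Suppose that some $g_*$ satisfies Assumption~\ref{ass:g} with $\|g_*\|_{C^\alpha(H)}<L$ and $\|g_*\|_1<1-c_0$. Let all backgrounds equal the known constant $\underline\mu$. Then, in either scheme and for some $c>0$,
\[
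\liminf_{n\to\infty}\ \inf_{\tilde g}\ \sup_g\ \PP\Big(\|\tilde g-g\|_\infty\ge c\,(\log n/n)^{\alpha/(2\alpha+d+1)}\Big)>0,
\]
where $\tilde g$ ranges over all estimators and $g$ over the kernels satisfying Assumption~\ref{ass:g}.
\end{proposition}

If excitation is delayed, the conclusion of Theorem~\ref{thm:main} fails badly, however smooth the kernel and the backgrounds are.

\begin{theorem}[Latent period]\label{thm:latent}
Let $g,\dot g\in C^\infty(\R^D)$ be non-negative and supported in $[t_0,a]\times[-b,b]^d$ for some $t_0>0$, with $\|g\|_1<1$. Let $\beta,\nu>0$ be arbitrary and put $\mathcal M=\{\mu:\|\mu-1\|_{C^\beta(S)}\le1/2\}$. In scheme (R),
\[
\inf_\varphi\Big\{\sup_{\mu_1,\dots,\mu_n\in\mathcal M}\E_{g}\,\varphi+\sup_{\mu_1,\dots,\mu_n\in\mathcal M}\E_{g+n^{-\nu}\dot g}\,(1-\varphi)\Big\}\longrightarrow1,
\]
where the infimum is over all tests. Hence, if $\dot g\neq0$, no estimator converges uniformly at a polynomial rate over the family $g+e\dot g$ with $e\ge0$ small.
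\end{theorem}

\subsection{Application to Gaussian priors and log-Gaussian backgrounds}

Let $\phi$ be a compactly supported tensor-product Daubechies scaling function on $\R^D$, of class $C^p$, whose translates reproduce polynomials of degree $p$ (see \cite[Chapter 4]{gn}). Consider the Gaussian process
\begin{equation}\label{eq:gp}
f(x)=\sum_k\xi_k\,\phi(x/h_1-k),\qquad x\in H,
\end{equation}
extended by zero outside $H$. The $\xi_k$ are independent standard normal variables, and the sum is over the translates whose support meets $W$. Fix $a'\in(a,1/2)$ and $b'\in(b,1/2)$. Define $\cF'$ and $T_n$ as in Section~\ref{sec:setup}, with $(a',b',L')$ in place of $(a,b,L)$.

\begin{proposition}[Gaussian prior]\label{prop:gp}
Let Assumptions~\ref{ass:g} and~\ref{ass:mu} hold, and let $\Pi$ be the law of \eqref{eq:gp} conditioned on $\cF'$. If the constant $L'$ is large enough, the conclusion of Proposition~\ref{prop:post} holds.
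\end{proposition}

\begin{remark}[Cox--Hawkes models]
Let $\log\mu_1,\log\mu_2,\dots$ be independent copies of a Gaussian field with $C^\beta$ paths, as in \cite{coxhawkes}. By Fernique's theorem $\|\mu_1\|_{C^\beta}$ has all moments, and clearly $\E\inf_S\mu_1>0$. By the law of large numbers, Assumption~\ref{ass:mu} holds for suitable constants with probability tending to one. The results above therefore apply without fitting the mean or the covariance of the field. By the ergodic theorem, the same is true in scheme (L) for a field that is stationary and ergodic under unit time shifts.
\end{remark}

\section{Proofs}\label{sec:proofs}

We use the cluster representation \cite{oakes}. Immigrants form a Poisson process with intensity $\mu$. An event at $x$ has a Poisson process of children with intensity $g(\cdot-x)$ on $\R\times\cX$. We let clusters continue after the observation period, which does not affect the data.

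Let $\cC_x$ denote a cluster rooted at $x$, root included, independent of everything else. Its size is dominated by the total progeny of a Galton--Watson tree with Poisson$(1-c_0)$ offspring. Thus
\begin{equation}\label{eq:tail}
\PP(|\cC_x|>k)\le Ce^{-ck}.
\end{equation}
Put $Y_i=1+\|\mu_i\|_{C^\beta}+N^i([-1,1]\times\cX)$. Lemma~\ref{lem:moments} shows that $n^{-1}\sum_i\E Y_i^q\le C$.

We also use the differences $\nabla_w^kF(v)=\sum_{l=0}^k(-1)^l\binom klF(v+lw)$. Taylor's formula on a convex domain and the definition of $K_h$ give
\begin{equation}\label{eq:diff}
|\nabla^k_wF|\le C\|F\|_{C^\alpha}|w|^\alpha\quad(k\ge\alpha),\qquad
F(v)-\int K_h(w)F(v+w)\,dw=\int\psi(w)\nabla^{2p}_{hw}F(v)\,dw .
\end{equation}
The first bound also holds with $\beta$ in place of $\alpha$.

\subsection{Proof of Proposition~\ref{prop:id}}\label{sec:pop}

We prove a quantitative version, Lemma~\ref{lem:stab}, which is also the main step towards Theorem~\ref{thm:main}. Let $I$ be uniform on $\{1,\dots,n\}$ and independent of the data, and write $(N,M_f,\mu,Y)$ for $(N^I,M^I_f,\mu_I,Y_I)$. Then $\E T_\Phi(f)$ is the expectation of a single integral, and $\E Y^6\le C$.

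Fix $f\in\cF$ and set
\[
\delta=g-f,\qquad\eta=\|\delta\|_\infty,\qquad\eta_\tau=\sup_s|\delta(\tau,s)|,\qquad
\zeta(r)=\sup_{v,v'\in H,\ |v-v'|\le r}|\delta(v)-\delta(v')| .
\]
Note that $\eta\le2L$ and $\zeta(r)\le Cr^{\alpha\wedge1}$. For $x,y,z\in S$ define
\begin{gather*}
U_x=(\delta*N)(x),\qquad V_x=\mu(x)+U_x,\qquad m(x)=\E\lambda_x,\qquad R(x,y)=\E(g*\cC_x)(y),\\
A(x,y)=\E(\delta*\cC_x)(y),\qquad B(x;y,z)=\E[(\delta*\cC_x)(y)\,(\delta*\cC_x)(z)].
\end{gather*}
For a constant $\bar m$ we have
\begin{equation}\label{eq:bounds}
\lambda_x+|V_x|\le CY,\quad|U_x|\le\eta Y,\quad\underline\mu\le m\le\bar m,\quad R\le C,\quad|A|+|B|\le C\eta .
\end{equation}
We need three lemmas, which are proved in Appendix~\ref{app:other}. The first computes the moments of the residuals, the second bounds their variation, and the third shows that the test functions nearly annihilate the backgrounds.

\begin{lemma}[Residual moments]\label{lem:dens}
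On $\{t_x<t_y\}$, the measure $\E[M_f(dx)M_f(dy)]$ has density
\begin{equation}\label{eq:p1}
\E[V_xV_y]+m(x)A(x,y).
\end{equation}
On $\{t_z<t_x<t_y\}$, the measure $\E[M_f(dx)M_f(dy)N(dz)]$ has density
\begin{equation}\label{eq:p2}
\E[\lambda_zV^z_xV^z_y]+m_2(z,x)A(x,y),
\end{equation}
where $V_x^z=V_x+(\delta*\cC_z)(x)$ and $m_2(z,x)=\E[\lambda_z\lambda_x]+m(z)R(z,x)$. On $\{t_x<t_y<t_z\}$, the measure $\E[M_f(dx)M_f(dy)M_f(dz)]$ has density $\Sigma(x,y,z)+\Xi(x,y,z)$, where
\begin{align*}
\Sigma(x,y,z)&=\E[V_xV_yV_z]+\E[V_x\lambda_y]A(y,z)+\E[\lambda_xV_y]A(x,z),\\
\Xi(x,y,z)&=A(x,y)\E[\lambda_xV_z]+m(x)B(x;y,z)+m(x)R(x,y)A(y,z).
\end{align*}
\end{lemma}

Observe that $\Sigma$ and the first term of \eqref{eq:p2} are symmetric in $(x,y)$.

\begin{lemma}[Continuity]\label{lem:cont}
There is a function $\omega(r)=Cr^c$ such that the following holds for $0<r\le1$ and points of $S$. In (i)--(iii), assume $|y-y'|\le r$.
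\begin{itemize}
\item[(i)] $\|\mu(y)-\mu(y')\|_{L^3}+\|\lambda_y-\lambda_{y'}\|_{L^3}\le\omega(r)$ and $\|U_y-U_{y'}\|_{L^3}\le C\zeta(r)+\eta\omega(r)$. If $t_x<t_y\wedge t_{y'}$, the same bounds hold with $g*\cC_x$ in place of $\lambda$ and $\delta*\cC_x$ in place of $U$.
\item[(ii)] If $t_x<t_y\wedge t_{y'}$, the function $A_1(x,y)=A(x,y)-\delta(y-x)$ satisfies
\[
|A_1(x,y)-A_1(x,y')|\le\eta\omega(r),\qquad|A_1(x,y)|\le C\int_0^{t_y-t_x}\eta_\tau\,d\tau .
\]
\item[(iii)] The quantity $\E[V_xV_y-\mu(x)\mu(y)]$ changes by at most $\eta\omega(r)$ when $y$ is replaced by $y'$.
\item[(iv)] If $0<t_y-t_x\le r$, then $|R(x,y)-g(y-x)|\le\omega(r)$ and
\[
|A(x,y)-\delta(y-x)|+|B(x;y,z)-\delta(y-x)A(x,z)|\le\eta\omega(r).
\]
\end{itemize}
\end{lemma}

\begin{lemma}[Bias]\label{lem:bias}
For large $n$, $\max_\Phi|\E T_\Phi(g)|\le C\epsilon_n$.
\end{lemma}

\begin{lemma}[Stability]\label{lem:stab}
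Let $\Theta_\Phi=\E[T_\Phi(f)-T_\Phi(g)]$. For $n\ge n_0$ and all $f\in\cF$,
\[
\max_\Phi|\Theta_\Phi|\le C\eta\qquad\text{and}\qquad\eta\le C\big(\max_\Phi|\Theta_\Phi|+\epsilon_n\big).
\]
\end{lemma}

\begin{proof}
At $f=g$ the three densities of Lemma~\ref{lem:dens} are
\begin{equation}\label{eq:null}
\E[\mu(x)\mu(y)],\qquad\E[\lambda_z\mu(x)\mu(y)],\qquad\E[\mu(x)\mu(y)\mu(z)].
\end{equation}
By \eqref{eq:tail} and \eqref{eq:bounds}, the densities at $f$ differ from these by at most $C\eta$. Since $\|\Phi\|_1\le C$, the first inequality follows.

For the second, let $\cE=\max_\Phi|\Theta_\Phi|+\epsilon_n$. We write $X\approx X'$ when
\[
|X-X'|\le C\cE+o(1)\,\eta,
\]
where $o(1)\to0$ uniformly in $f$, $g$, the backgrounds and the points involved. This relation is preserved by multiplication by bounded quantities and by integration against functions of bounded $L_1$ norm. Every $\Theta_\Phi\approx0$, and it suffices to show that $\eta\approx0$.

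\medskip\noindent\textbf{Step 1: $\delta$ varies slowly.}
Take $\Phi$ of type 1 and write $y=x+v+w$. By \eqref{eq:p1},
\[
\Theta_\Phi=\iint\chi(x)(K_{h_1}-K_{h_2})(w)\Big\{m(x)\delta(v+w)+m(x)A_1(x,y)+\E[V_xV_y-\mu(x)\mu(y)]\Big\}\,dw\,dx .
\]
The function $K_{h_1}-K_{h_2}$ has integral zero and is supported in $|w|\le2ph_2$. By Lemma~\ref{lem:cont}(ii) and (iii), the last two terms contribute $o(1)\eta$. Moreover $\int\chi m\ge\underline\mu$, and \eqref{eq:diff} gives $\int K_{h_1}(w)\delta(v+w)\,dw=\delta(v)+O(\epsilon_n)$. Hence
\[
\delta(v)\approx\bar\delta(v):=\int K_{h_2}(w)\delta(v+w)\,dw
\]
at the grid points of $W$. This extends to all of $W$, because $\zeta(1/n)\le C\epsilon_n$.

The function $\bar\delta$ is Lipschitz with constant $C\eta/h_2$, and $h_3/h_2\to0$. Therefore $\delta(v)\approx\delta(v')$ for $v,v'\in W$ at distance $O(h_3)$. If $v\in W$ and $v'\in H\setminus W$, we replace $v'$ by the point where the segment from $v$ leaves $W$. There $\delta$ also vanishes, by continuity. We conclude that
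\begin{equation}\label{eq:slow}
\zeta(C'h_3)\approx0\qquad\text{for every fixed }C'.
\end{equation}

\medskip\noindent\textbf{Step 2: the onset of $\delta$.}
Let $c_1=c_0\underline\mu/(2\bar m)\le c_0/2$. The continuous function $\gamma(u)\vee\gamma(-u)$ is at least $c_0$ at the origin and vanishes for $|u|\ge b$. So there is a point $u^*$ on the first coordinate axis with
\[
\gamma(u^*)\le\gamma(-u^*)=c_1,\qquad c\le|u^*|\le b .
\]
The lower bound on $|u^*|$ comes from the H\"older continuity of $\gamma$. From now on $u$ is a grid point within $1/n$ of $u^*$, and
\[
\Delta_\pm=\int\psi_\rho(u'-u)\,\delta(0+,\pm u')\,du' .
\]
On the support of $P_u$ we write $y=x+(r,u')$ and $y^0=x+(0,u')$. There $|r|\le2ph_3$ and $|x-x_+|+|y-x_-|\le C\rho$. By \eqref{eq:slow} and Lemma~\ref{lem:cont}(iv),
\begin{equation}\label{eq:onset}
A(x,y)\approx\delta(y-x)\approx\delta(0+,u')\ \ (r>0),\qquad A(y,x)\approx\delta(x-y)\approx\delta(0+,-u')\ \ (r<0).
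\end{equation}
Recall also that $\int_{r>0}J=1$ and $\int_{r<0}J=-1$.

Take $\Phi$ of type 2, so that $z$ lies within $O(\rho)$ of $x_\sigma$ and precedes both $x$ and $y$. By \eqref{eq:p2}, $\Theta_\Phi$ is the integral of $\Phi$ against
\[
\E[\lambda_z\{V_x^zV_y^z-\mu(x)\mu(y)\}]+1_{r>0}\,m_2(z,x)A(x,y)+1_{r<0}\,m_2(z,y)A(y,x).
\]
With $U^z_x=V^z_x-\mu(x)$, the expression in braces equals $U_x^z\mu(y)+V_x^zU_y^z$. By Lemma~\ref{lem:cont}(i) and \eqref{eq:slow}, the first term is therefore $\approx$ its value at $y^0$. That value does not depend on $r$, so integration against $J$ removes it.

By Lemma~\ref{lem:cont}(i) and (iv), $m_2(z,x)=G_{\sigma+}+o(1)$ and $m_2(z,y)=G_{\sigma-}+o(1)$, where
\[
G_{\sigma\sigma'}=\E[\lambda_{x_\sigma}\lambda_{x_{\sigma'}}]+m(x_\sigma)\,\gamma(s_{x_{\sigma'}}-s_{x_\sigma}).
\]
Using \eqref{eq:onset}, we obtain $G_{\sigma+}\Delta_+-G_{\sigma-}\Delta_-\approx0$ for both values of $\sigma$. The first summand of the $2\times2$ matrix $G$ is positive semidefinite. The second has diagonal entries at least $\underline\mu c_0$ and off-diagonal entries between $0$ and $\bar mc_1+o(1)=\underline\mu c_0/2+o(1)$. Hence $\xi^\top G\xi\ge\underline\mu c_0\|\xi\|_2^2/4$ for all $\xi\in\R^2$ and large $n$. So $G^{-1}$ is bounded, and
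\begin{equation}\label{eq:Delta}
\Delta_+\approx0,\qquad\Delta_-\approx0 .
\end{equation}

\medskip\noindent\textbf{Step 3: later lags.}
Take $\Phi$ of type 3 with $v=(\tau,s)$. On its support $|z-x-v|\le h_3$, and $z$ is later than $x$ and $y$. By Lemma~\ref{lem:dens}, $\Theta_\Phi$ is the integral of $\Phi$ against
\begin{equation}\label{eq:p3}
\big\{\Sigma(x,y,z)-\E[\mu(x)\mu(y)\mu(z)]\big\}+1_{r>0}\,\Xi(x,y,z)+1_{r<0}\,\Xi(y,x,z).
\end{equation}
Shifting the root of a cluster in time shifts the whole cluster in law. With Lemma~\ref{lem:cont}(i) and \eqref{eq:slow}, this gives
\[
A(y,z)=A(y^0,z-(r,0))\approx A(y^0,z).
\]
Also,
\[
V_xV_yV_z-\mu(x)\mu(y)\mu(z)=V_xU_yV_z+\mu(y)\{V_xV_z-\mu(x)\mu(z)\},
\]
and the last bracket is bounded by $C\eta Y^2$. It follows from \eqref{eq:bounds}, \eqref{eq:slow} and Lemma~\ref{lem:cont}(i) that the first term of \eqref{eq:p3} is $\approx$ its value at $y^0$. Again $J$ removes it.

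For the other two terms, \eqref{eq:onset} and Lemma~\ref{lem:cont}(i) and (iv) give
\begin{align*}
\Xi(x,y,z)&\approx\delta(0+,u')\{\E[\lambda_xV_z]+m(x)A(x,z)\}+m(x)\gamma(u')A(y^0,z)&&(r>0),\\
\Xi(y,x,z)&\approx\delta(0+,-u')\{\E[\lambda_{x_-}V_z]+m(x_-)A(y^0,z)\}+m(x_-)\,c_1A(x,z)&&(r<0).
\end{align*}
Integration in $r$ subtracts the second line from the first. Next integrate in $u'$. The quantities $\E[\lambda_xV_z]+m(x)A(x,z)$ and $\E[\lambda_{x_-}V_z]$ are bounded and do not depend on $u'$. They produce bounded multiples of $\Delta_+$ and $\Delta_-$, which are $\approx0$ by \eqref{eq:Delta}. The two terms containing $A(y^0,z)$ have bounded coefficients. Since $m(x_-)c_1\ge\underline\mu c_1$, we are left with
\[
\Big|\iint\psi_\rho(x-x_+)\psi_{h_3}(z-x-v)A(x,z)\,dx\,dz\Big|\le C\sup|A(y^0,z)|+C\cE+o(1)\eta,
\]
the supremum being over the support of $\Phi$.

By \eqref{eq:slow}, $\delta(z-x)\approx\delta(\tau,s)$ and $\delta(z-y^0)\approx\delta(\tau,s-u')$. Bounding $A_1$ by Lemma~\ref{lem:cont}(ii), we arrive at
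\begin{equation}\label{eq:rec}
|\delta(\tau,s)|\le C\sup_{|u'-u^*|\le2\rho}|\delta(\tau,s-u')|+C\int_0^\tau\eta_{\tau'}\,d\tau'+C\cE+o(1)\eta .
\end{equation}
So far $(\tau,s)$ is a grid point of $W$ with $\tau\ge4ph_3$. Every point of $W$ is within $O(h_3)$ of such a point, so \eqref{eq:slow} extends \eqref{eq:rec} to $W$. Outside $W$ its left side is zero. Thus \eqref{eq:rec} holds on all of $H$.

\medskip\noindent\textbf{Step 4: conclusion.}
Each application of \eqref{eq:rec} moves the first coordinate of $s$ by at least $|u^*|/2\ge c/2$, always in the same direction. After a bounded number of applications the point has left $[-b,b]^d$, and outside this cube $\delta=0$. Therefore
\[
\eta_\tau\le C\int_0^\tau\eta_{\tau'}\,d\tau'+C\cE+o(1)\eta,\qquad0<\tau\le a .
\]
Gronwall's inequality yields $\eta\le C\cE+o(1)\eta$. For large $n$ the last term is absorbed by the left side.
\end{proof}

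We can now prove Proposition~\ref{prop:id}. For a process on $S$, the four lemmas use the law of $\mu$ only through $\E Y^6<\infty$ and $\inf m>0$. Lemma~\ref{lem:bias} needs neither the latter condition nor the onset condition. The lemmas therefore apply to random backgrounds, with $n$ merely indexing the test functions. The bound $\E Y^6<\infty$ follows as in Lemma~\ref{lem:moments}.

The expectation $\E T_\Phi(g')$ is determined by $g'$ and the first three moment measures, so it is the same for $N$ and $N'$. It is $O(\epsilon_n)$ by Lemma~\ref{lem:bias} applied to $N'$. Lemmas~\ref{lem:bias} and~\ref{lem:stab}, applied to $N$ with $f=g'$, now give $\|g-g'\|_\infty\le C\epsilon_n\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to control the random part of the criterion. The next lemma is proved in Appendix~\ref{app:other}.

\begin{lemma}[Uniform deviations]\label{lem:dev}
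With probability at least $1-C/n$,
\[
\sup_{f\in\cF}\max_\Phi|T_\Phi(f)-\E T_\Phi(f)|\le C\epsilon_n .
\]
\end{lemma}

On this event, Lemma~\ref{lem:bias} gives $|T_n(f)-\max_\Phi|\Theta_\Phi||\le C\epsilon_n$ for every $f\in\cF$. Lemma~\ref{lem:stab} then gives \eqref{eq:main}. The bound for $\hat g$ follows from $T_n(\hat g)\le T_n(g)\le C\epsilon_n$. Finally, if $\beta>\frac{D+1}{2D}\alpha$, then $\kappa=2\beta$ and $(D+1)/(2\beta)<D/\alpha$. Thus $\theta=D/\alpha$ satisfies \eqref{eq:rate}. \qed

\subsection{Proof of Proposition~\ref{prop:post}}

We work on the event where \eqref{eq:main} holds. By its second inequality and the prior mass condition, the normalising constant of \eqref{eq:post} is at least $\exp\{-(C^2(c_2+1)^2+c_2)n\epsilon_n^2\}$. By its first inequality, $T_n(f)\ge(M/C-1)\epsilon_n$ whenever $\|f-g\|_\infty>M\epsilon_n$. The claim follows by taking $M$ large. \qed

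\subsection{Proof of Proposition~\ref{prop:lower}}

Let $h=(\log n/n)^{1/(2\alpha+D)}$. Choose $k\asymp h^{-D}$ disjoint cubes $v_j+(0,h)^D$ inside $W$, and put
\[
g_j=g_*+c_3h^\alpha\psi((\cdot-v_j)/h).
\]
For small $c_3$ these kernels satisfy Assumption~\ref{ass:g}. They are at distance at least $c_3h^\alpha$ from each other and from $g_*$. The likelihood formula for point processes, the inequality $l\log(l/l')-l+l'\le(l-l')^2/l'$ and Lemma~\ref{lem:moments} give
\[
KL(\PP_{g_j},\PP_{g_*})\le\frac1{\underline\mu}\sum_{i=1}^n\int_S\E_{g_j}\big[((g_j-g_*)*N^i)(x)^2\big]dx\le Cn\|g_j-g_*\|_2^2\le Cc_3^2\log n .
\]
For small $c_3$ this is at most $(\log k)/10$. Under that condition, \cite[Theorem 2.5]{tsybakov} states that every estimator errs by at least half the separation with probability bounded away from zero, under one of the $k+1$ hypotheses. \qed

\subsection{Proof of Theorem~\ref{thm:latent}}

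Write $g_e=g+e\dot g$, and let $P_{\mu,e}$ be the law of one sequence with background $\mu$ and kernel $g_e$. Fix an integer $k>1/\nu$ and put $\varepsilon=n^{-\nu}$. In this proof, constants may depend on $g,\dot g,\beta$ and $k$, and error terms are measured in total variation. We construct probability measures $Q_0,Q_1$ on countable subsets of $\mathcal M$ such that
\begin{equation}\label{eq:mix}
\sum_\mu Q_1(\mu)P_{\mu,\varepsilon}=\sum_\mu Q_0(\mu)P_{\mu,0}+O(\varepsilon^k).
\end{equation}
If the backgrounds are drawn independently from $Q_1$ or from $Q_0$, the two laws of the data then differ by $O(n\varepsilon^k)=o(1)$. Worst-case errors dominate average errors, so this proves the theorem.

\medskip\noindent\textbf{Step 1: smoothness.}
The density of $P_{\mu,e}$ with respect to a unit Poisson process is $\exp(1-\int_S\lambda_x\,dx)\prod_{x\in N}\lambda_x$, and $\lambda\ge1/2$ for $\mu\in\mathcal M$. Differentiate it any fixed number of times, in $e$ or in $\mu$ along directions bounded by one. The result is bounded by the density times a polynomial in $N(S)$. All moments of $N(S)$ are bounded uniformly over $\mu\in\mathcal M$ and small $e$. Hence $P_{\mu,e}$ has derivatives of all orders, and each is uniformly bounded in total variation. We write $\partial_\phi$ for the derivative in $\mu$ along $\phi$.

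\medskip\noindent\textbf{Step 2: a change of kernel is a signed change of background.}
We claim that, for some fixed $j_0$,
\begin{equation}\label{eq:pde}
\partial_eP_{\mu,e}=\sum_{l\ge1}c_l(\mu,e)\,\partial_{\phi_{l,1}}\cdots\partial_{\phi_{l,j_l}}P_{\mu,e},\qquad j_l\le j_0,\qquad\sum_l\sup_e|c_l(\mu,e)|\le C .
\end{equation}
The directions have $C^\beta$ norm at most one. They may depend on $\mu$ but not on $e$.

Let $z:S\to[0,1]$ be measurable, and let $\xi(x)$ be the expectation of $\prod_{w\in\cC_x\cap S}z(w)$ under the kernel $g_e$. Let $G$ be the expectation of $\prod_{x\in N}z(x)$ under $P_{\mu,e}$. The cluster representation gives
\[
G=\exp\int_S\mu\,(\xi-1),\qquad\xi(x)=z(x)\exp\int_Sg_e(y-x)(\xi(y)-1)\,dy .
\]
A child is born at least $t_0$ after its parent, so this recursion terminates. Differentiating it and substituting repeatedly, we find
\[
\partial_eG=G\sum_{0\le j\le1/t_0}\int_{S^{j+2}}\mu(x_0)\Big\{\dot g(y-x_j)\prod_{l=1}^jg_e(x_l-x_{l-1})\Big\}\,\xi(x_0)\cdots\xi(x_j)\,(\xi(y)-1).
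\]
The function in braces is $C^\infty$ on the whole space and polynomial in $e$. Multiply it by a smooth cutoff equal to one on $S^{j+2}$, and expand it in a real Fourier series of period $3$. The coefficients decay faster than any power of the frequency. Each term of the integral then factorises as
\[
\int\phi_0\xi\ \cdots\int\phi_j\xi\ \int\phi_{j+1}(\xi-1),
\]
where $\phi_0$ contains the factor $\mu$, and the $C^\beta$ norms grow polynomially in the frequency. Now use
\[
\int\phi\,\xi=\int\phi\,(\xi-1)+\int\phi,\qquad\partial_{\phi_1}\cdots\partial_{\phi_j}G=G\prod_{l=1}^j\int\phi_l(\xi-1),
\]
and normalise the directions. This gives \eqref{eq:pde} for generating functionals, with coefficients and directions that do not depend on $z$. Generating functionals determine finite signed measures on configurations, so the claim follows.

\medskip\noindent\textbf{Step 3: finite differences.}
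Put $\tau=\varepsilon^{1/(2j_0)}$. Replace each derivative on the right of \eqref{eq:pde} by a finite difference formula with step $\tau$ that is exact for polynomials of degree at most $2j_0k+j_0$. By Step 1 the error is $O(\tau^{2j_0k})=O(\varepsilon^k)$. For $\|\mu-1\|_{C^\beta}\le1/4$ and $0\le e\le\varepsilon$, integration gives
\[
P_{\mu,e}=P_{\mu,0}+\int_0^e\sum_{\mu'}E_{e'}(\mu,\mu')P_{\mu',e'}\,de'+O(\varepsilon^k).
\]
The sum is over countably many $\mu'$ with $\|\mu'-\mu\|_{C^\beta}\le C\tau$, and
\[
\sum_{\mu'}\sup_e|E_e(\mu,\mu')|\le C\tau^{-j_0}=C\varepsilon^{-1/2}.
\]
Below we make only a bounded number of such moves, starting from the constant function $1$. For large $n$ all backgrounds therefore remain in the stated ball.

Substitute the last identity into itself $2k-1$ times. The term with $2k$ factors $E$ is $O(\varepsilon^k)$, so
\begin{equation}\label{eq:X}
P_{\mu,\varepsilon}=P_{\mu,0}+\sum_{\mu'}X(\mu,\mu')P_{\mu',0}+O(\varepsilon^k).
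\end{equation}
Here $X$ is a signed matrix with $\sum_{\mu'}|X(\mu,\mu')|\le C\varepsilon^{1/2}$, and it moves backgrounds by at most $C\tau$.

\medskip\noindent\textbf{Step 4: positivity.}
Let $\pi$ be the unit mass at the constant function $1$, and let $|X|$ be the entrywise absolute value of $X$. Define
\[
\tilde Q_1=\sum_{j=0}^{2k-1}\pi|X|^j,\qquad\tilde Q_0=\pi+\tilde Q_1(|X|+X).
\]
Both measures are non-negative and have mass at least one. Moreover
\[
\tilde Q_0=\tilde Q_1+\tilde Q_1X+\pi|X|^{2k},
\]
and the last term has mass $O(\varepsilon^k)$. Integrating \eqref{eq:X} against $\tilde Q_1$ gives \eqref{eq:mix} for $\tilde Q_1$ and $\tilde Q_0$. In particular their masses differ by $O(\varepsilon^k)$, so \eqref{eq:mix} still holds after normalisation. \qed

\subsection{Proof of Proposition~\ref{prop:gp}}

The assumptions remain true with $(a',b',L')$ for $L'\ge L$, so we only have to check the prior mass condition. Extend $g$ to negative times by a reflection formula of order $p$. The extension $\tilde g$ has spatial support in $[-b,b]^d$ and satisfies $\|\tilde g\|_{C^\alpha(\R^D)}\le C$. Let $c_k=h_1^{-D}\int\tilde g\,\phi(\cdot/h_1-k)$, so that $|c_k|\le C$. Translates omitted from \eqref{eq:gp} either vanish on $H$ or have $c_k=0$.

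Suppose that $|\xi_k-c_k|\le\epsilon_n=h_1^\alpha$ for every $k$ in \eqref{eq:gp}. Subtract local Taylor polynomials of $\tilde g$, which the expansion reproduces. This shows that on $H$ the derivatives of $f-g$ of order $j<\lceil\alpha\rceil$ are $O(h_1^{\alpha-j})$, and that those of $f$ of order $\lceil\alpha\rceil$ are $O(h_1^{\alpha-\lceil\alpha\rceil})$. Hence $\|f-g\|_\infty\le C\epsilon_n$ and $\|f\|_{C^\alpha(H)}\le C$. Thus $f\in\cF'$ when $L'$ and $n$ are large.

There are $O(h_1^{-D})$ coefficients, so this event has probability at least $\exp(-Ch_1^{-D}\log n)$. Conditioning on $\cF'$ can only increase it. Finally, $h_1^{-D}\log n\le\epsilon_n^{-\theta}\log n=n\epsilon_n^2$. \qed

\section{Conclusion}

A background that cannot be learned need not slow down the estimation of spatio-temporal excitation. When excitation is immediate, three moments identify the kernel. If moreover $\beta>\frac{d+2}{2d+2}\alpha$, the rate for known backgrounds is attained with a different unknown background in every sequence, or from one non-stationary record. When excitation is delayed and smooth, the same heterogeneity rules out every polynomial rate.

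Several questions remain. We do not know whether the threshold on $\beta$ is sharp, nor the minimax rate below it. The procedure uses $\alpha$ and $\beta$, needs accurately recorded event times, and minimises a non-convex criterion whose computation we have not studied. The distribution \eqref{eq:post} is not a likelihood-based posterior, and we make no claim about the coverage of its credible sets. It would be interesting to know whether a hierarchical model with a nonparametric prior on the law of the backgrounds attains the same rate.

\appendix

\section{Technical lemmas}

\subsection{Inserting an event}

The following consequence of the Mecke equation applies to one sequence or to the whole record.

\begin{lemma}\label{lem:insert}
For measurable $\Psi\ge0$,
\[
\E\int\Psi(x,N)\,N(dx)=\int\E[\lambda_x\Psi(x,N+\cC_x)]\,dx .
\]
\end{lemma}

\begin{proof}
Let $N_k$ be the $k$th generation. Given the earlier generations, the points of $N_k$, marked with their clusters, form a marked Poisson process with intensity $l_k$, where $l_0=\mu$ and $l_k=g*N_{k-1}$. The process $N$ is the sum of these clusters and of the earlier generations.

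The Mecke equation \cite[Theorem 4.1]{last} states that $\E\sum_{w\in P}F(w,P)=\int\E F(w,P\cup\{w\})\,\Lambda(dw)$ for a Poisson process $P$ with diffuse intensity measure $\Lambda$ and $F\ge0$. Applied conditionally, it gives
\[
\E\int\Psi(x,N)\,N_k(dx)=\int\E[l_k(x)\Psi(x,N+\cC_x)]\,dx .
\]
Now sum over $k$ and use $\sum_kl_k=\lambda$.
\end{proof}

\subsection{Moment bounds}

\begin{lemma}\label{lem:moments}
We have $n^{-1}\sum_i\E Y_i^q\le C$. For $j\le6$, the joint intensity of $j$ distinct events lying in windows $i_1,\dots,i_j$ is at most $C\prod_l\|Y_{i_l}\|_{L^6}$.
\end{lemma}

\begin{proof}
A cluster of size $k$ lasts less than $k$ units of time. In scheme (L), an immigrant of window $i'\le i$ with cluster $\cC$ therefore adds at most $|\cC|1\{|\cC|\ge i-i'-2\}$ to $Y_i$. By \eqref{eq:tail}, this variable has $L^q$ norm at most $Ce^{-c(i-i')}$. The number of such immigrants is Poisson with mean at most $\|\mu_{i'}\|_{C^\beta}$. Conditioning on the immigrants and using Minkowski's inequality, we get
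\[
\|Y_i\|_{L^q}\le C\sum_{i'\le i}e^{-c(i-i')}(1+\|\mu_{i'}\|_{C^\beta}).
\]
In scheme (R) only $i'=i$ occurs. Young's inequality and Assumption~\ref{ass:mu} give the first claim.

For the second, order the events of one process in time and apply Lemma~\ref{lem:insert} to each, starting from the latest. The joint intensity at $x_1,\dots,x_j$ is
\[
\E\prod_{l=1}^j\Big\{\lambda_{x_l}+\sum_{l'<l}(g*\cC_{x_{l'}})(x_l)\Big\}.
\]
The $l$th factor has $L^6$ norm at most $C\|Y_{i_l}\|_{L^6}$, and H\"older's inequality applies. In scheme (R), joint intensities factorise over the sequences.
\end{proof}

\section{Proofs of other results}\label{app:other}

\subsection{Proof of Lemma~\ref{lem:dens}}

Since $\lambda_x-(f*N)(x)=V_x$, Lemma~\ref{lem:insert} gives
\begin{equation}\label{eq:ibp}
\E\int\Psi(x,N)\,M_f(dx)=\int\E\big[V_x\Psi(x,N)+\lambda_x\{\Psi(x,N+\cC_x)-\Psi(x,N)\}\big]dx .
\end{equation}
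We apply this to a bounded test function supported on the stated ordering, one variable at a time, from the latest to the earliest. All terms are integrable because $Y$ and the cluster sizes have third moments. An inserted cluster does not change the residual measure at earlier times.

Thus the latest factor $M_f(dy)$ becomes $V_y\,dy$. Inserting $\cC_x$ adds $(\delta*\cC_x)(y)$ to $V_y$, so the two latest factors $M_f(dx)M_f(dy)$ become
\[
\{V_xV_y+\lambda_xA(x,y)\}\,dx\,dy .
\]
Taking the expectation gives \eqref{eq:p1}. Applying Lemma~\ref{lem:insert} to an earlier factor $N(dz)$ gives \eqref{eq:p2}.

For the last density, the two latest factors become $\Psi=V_yV_z+\lambda_yA(y,z)$. Given $N$, the mean increase of $\Psi$ on inserting $\cC_x$ is
\[
A(x,y)V_z+V_yA(x,z)+B(x;y,z)+R(x,y)A(y,z).
\]
Now \eqref{eq:ibp} gives $\Sigma+\Xi$. \qed

\subsection{Proof of Lemma~\ref{lem:cont}}

(i) The bound for $\mu$ follows from its H\"older continuity. At most $Y$ events contribute to $U_y-U_{y'}$. An event earlier than both points contributes at most $\zeta(r)$, and an event between the times $t_y$ and $t_{y'}$ contributes at most $\eta$. The number $n_r$ of events of the second kind has mean at most $\bar mr$. Hence
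\[
\|n_r\|_{L^3}\le\|Y\|_{L^6}\,\PP(n_r\ge1)^{1/6}\le Cr^{1/6}.
\]
This proves the bound for $U$, and replacing $\delta$ by $g$ proves the one for $\lambda$. The argument applies to $\cC_x$ as well. Its root precedes both points, and its other events have the bounded intensity $R(x,\cdot)$ on $(t_x,\infty)\times\cX$.

(ii) Extend $R(x,\cdot)$ by zero outside $(t_x,\infty)\times\cX$. Then
\[
A_1(x,y)=\int_W\delta(w)R(x,y-w)\,dw,
\]
which gives the second bound. By (i), $|R(x,y-w)-R(x,y'-w)|\le\omega(r)$ unless exactly one of the two points lies in $(t_x,\infty)\times\cX$. The exceptional $w\in W$ form a set of measure $O(r)$. This gives the first bound, after enlarging $\omega$.

(iii) Write $V_xV_y-\mu(x)\mu(y)=U_xV_y+\mu(x)U_y$. The first term is handled by $|U_x|\le\eta Y$, part (i) and $\zeta(r)\le Cr^{\alpha\wedge1}$. For the second,
\[
\E[\mu(x)U_y]=\int_W\delta(w)\,\E[\mu(x)\lambda_{y-w}]\,dw,
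\]
where $\lambda=0$ outside the domain of the process. The function $x'\mapsto\E[\mu(x)\lambda_{x'}]$ is bounded and has modulus of continuity $C\omega$ on $S$, by (i). At times in $(-1,0)$ it vanishes in scheme (R). In scheme (L) it has the same bound and modulus there, by (i) applied to the preceding window. We conclude as in (ii).

(iv) As in (i), the number of non-root events of $\cC_x$ before time $t_y$ has $L^3$ norm at most $Cr^{1/6}$. Each of them adds at most $L$ to $(g*\cC_x)(y)$ and changes $(\delta*\cC_x)(y)$ by at most $\eta$. Together with $|(\delta*\cC_x)(z)|\le\eta|\cC_x|$, this gives the three bounds. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}

We use the familiar fact that the correlation of two functions is as smooth as both together; see \cite{gn08} for its use with quadratic functionals. For compactly supported $F$, let $\Gamma(v)=\int F(x)\mu(x+v)\,dx$. A change of variables and \eqref{eq:diff} give
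\begin{equation}\label{eq:double}
|\nabla_w^{2p}\Gamma(v)|=\Big|\int\nabla^p_{-w}F(x)\,\nabla_w^p\mu(x+v)\,dx\Big|\le CY|w|^\beta\,\|\nabla^p_{-w}F\|_1 .
\end{equation}
In each use below, all arguments of $\mu$ lie in $S$ for large $n$. The densities to be integrated are those in \eqref{eq:null}.

Consider type 1. If $2\beta\le\alpha$, then $h_1=h_2$ and $\Phi=0$. Otherwise take $F=\chi\mu$, for which $\|\nabla^p_{-w}F\|_1\le CY|w|^\beta$. By \eqref{eq:diff} and \eqref{eq:double}, the integrals of $\Gamma(v+\cdot)$ against $K_{h_1}$ and $K_{h_2}$ both differ from $\Gamma(v)$ by at most $CY^2h_2^{2\beta}=CY^2\epsilon_n$. Their difference has expectation $O(\epsilon_n)$.

For type 2 take $F(x)=\psi_\rho(x-x_+)\mu(x)$. For type 3 fix $v'=z-x$ and take $F(x)=\psi_\rho(x-x_+)\mu(x)\mu(x+v')$. In both cases $\|F\|_{C^\beta}\le CY^2\rho^{-D-\beta}$, and $F$ is supported in a cube of side $\rho$. Hence
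\[
\|\nabla^p_{-w}F\|_1\le CY^2(|w|/\rho)^\beta\qquad\text{for }|w|\le h_4 .
\]
Apply \eqref{eq:diff} and \eqref{eq:double} to $r\mapsto\Gamma(r,u')$ and to $r\mapsto\Gamma(-r,u')$. This yields
\[
\Big|\int J(r)\Gamma(r,u')\,dr\Big|\le CY^3\rho^{-\beta}h_4^{2\beta}\le CY^3\epsilon_n .
\]
The remaining variables are integrated against probability densities, and $\lambda_z\le CY$. Taking expectations completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:dev}}

\textbf{Step 1: removing the supremum over $f$.}
Let $\sigma_f$ be the unit mass at $0$ minus $f(w)\,dw$. For $F$ supported in $S$,
\[
\int F\,dM_f^i=\int\sum_{x\in N^i}F(x+w)\,\sigma_f(dw).
\]
Every $|\sigma_f|$ is dominated by the finite measure $\bar\sigma$, defined as the unit mass at $0$ plus $L1_W(w)\,dw$. Fix $\Phi$ with $j\in\{2,3\}$ arguments. For $w=(w_1,\dots,w_j)$ put
\[
Z_i(w)=\sum_{x_1,\dots,x_j\in N^i}\Phi(x_1+w_1,\dots,x_j+w_j),
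\]
with repetitions allowed. Since $N^i=M^i_0$, for all three types we have
\begin{equation}\label{eq:dom}
\sup_{f\in\cF}|T_\Phi(f)-\E T_\Phi(f)|\le\int\Big|\frac1n\sum_i\{Z_i(w)-\E Z_i(w)\}\Big|\,\bar\sigma^{\otimes j}(dw).
\end{equation}

\medskip\noindent\textbf{Step 2: second moments.}
Let $Z_i^*$ be defined as $Z_i$, with $|\Phi|$ in place of $\Phi$. Split the sum according to the partition $\mathcal P$ of $\{1,\dots,j\}$ that records which events coincide. Let $\Phi_w^{\mathcal P}$ be the resulting function of the distinct events, and put $k(w)=\sum_{\mathcal P}\|\Phi_w^{\mathcal P}\|_1$.

If two indices in the same block have shift $0$, then $\Phi_w^{\mathcal P}=0$ by \eqref{eq:Phi}. Otherwise each block contains at most one zero shift, and its other shifts are integrated against bounded densities. The corresponding arguments of $\Phi$ then have a bounded joint density. Therefore
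\begin{equation}\label{eq:k}
\int k\,d\bar\sigma^{\otimes j}\le C\|\Phi\|_1\le C,\qquad\text{and hence}\qquad\int k^{1/2}\,d\bar\sigma^{\otimes j}\le C .
\end{equation}
Only events of windows $i-1$ and $i$ enter $Z_i^*$. Let $y_i=\|Y_{i-1}\|_{L^6}+\|Y_i\|_{L^6}$ with $Y_0=0$, so that $\sum_iy_i^6\le Cn$. Expand the square of each part of $Z_i^*$ according to the events shared by the two tuples. Lemma~\ref{lem:moments}, the Cauchy--Schwarz inequality on a bounded domain and \eqref{eq:Phi} give
\begin{equation}\label{eq:var}
\E Z_i^*(w)^2\le Cy_i^6\sum_{\mathcal P}\|\Phi^{\mathcal P}_w\|_2^2\le Cy_i^6\,\epsilon_n^{-\theta}k(w).
\end{equation}
If $|i-i'|\ge2$, no events are shared, and $\E[Z_i^*(w)Z_{i'}^*(w)]\le Cy_i^3y_{i'}^3k(w)^2$.

\medskip\noindent\textbf{Step 3: truncation.}
Let $\ell=\lceil C_1\log n\rceil$ and delete all clusters with more than $\ell$ events. Define $\tilde Z_i$ as $Z_i$ computed from the remaining events, but set it to zero if $N^i$ has more than $n^{2/q}$ remaining events in $[-1,1]\times\cX$. Let $\Omega_n$ be the event that no cluster is deleted and $\max_iY_i\le n^{2/q}$.

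The expected number of immigrants is at most $Ln$. For large $C_1$, \eqref{eq:tail}, Lemma~\ref{lem:moments} and Markov's inequality give $\PP(\Omega_n^c)\le C/n$. On $\Omega_n$ we have $\tilde Z_i=Z_i$ for all $i$, $w$ and $\Phi$. In all cases,
\[
|\tilde Z_i|\le Z_i^*\wedge Cn^{6/q}\epsilon_n^{-\theta}.
\]
By \eqref{eq:var} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mean}
\frac1n\sum_i|\E Z_i(w)-\E\tilde Z_i(w)|\le Cn^{-1/2}\epsilon_n^{-\theta/2}k(w)^{1/2}\le C\epsilon_nk(w)^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 4: concentration.}
The variable $\tilde Z_i$ depends only on the clusters of immigrants from windows $i-\ell-1,\dots,i$. Group the indices into consecutive blocks of length $\ell+2$. The sums over the even blocks are independent, and so are the sums over the odd blocks. By Step 2, their variances add up to at most $Cn\{\epsilon_n^{-\theta}k(w)+\ell k(w)^2\}$.

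We use Bernstein's inequality in moment form \cite[Chapter 2]{blm}. If independent centred variables are bounded by $B_0$ and have total variance at most $V_0$, then their sum has $L^r$ norm at most $C(\sqrt{rV_0}+rB_0)$ for $r\ge2$. Take $r=\log n$ and recall that $\log n/n=\epsilon_n^{2+\theta}$. We obtain
\[
\Big\|\frac1n\sum_i\{\tilde Z_i(w)-\E\tilde Z_i(w)\}\Big\|_{L^r}\le C\Big\{\epsilon_nk(w)^{1/2}+\epsilon_n^{1+\theta/2}\ell^{1/2}k(w)+\epsilon_n^2\,\ell\,n^{6/q}\Big\}.
\]
By \eqref{eq:k} and $q\ge7(2+\theta)$, the right side has $\bar\sigma^{\otimes j}$-integral at most $C\epsilon_n$. By Minkowski's inequality, the right side of \eqref{eq:dom}, with $\tilde Z_i$ in place of $Z_i$, then has $L^r$ norm at most $C\epsilon_n$. By Markov's inequality it exceeds $e^{2D+1}C\epsilon_n$ with probability at most $n^{-2D-1}$. A union bound over the $O(n^{2D})$ test functions, together with \eqref{eq:mean} and $\PP(\Omega_n^c)\le C/n$, completes the proof. \qed

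\begin{thebibliography}{99}\small
\bibitem{abbring} J. H. Abbring and G. J. van den Berg. The nonparametric identification of treatment effects in duration models. \emph{Econometrica} 71, 2003.
\bibitem{achab} M. Achab, E. Bacry, S. Ga\"iffas, I. Mastromatteo and J.-F. Muzy. Uncovering causality from multivariate Hawkes integrated cumulants. \emph{J. Mach. Learn. Res.} 18, 2018.
\bibitem{jitter} A. Amarasingham, M. T. Harrison, N. G. Hatsopoulos and S. Geman. Conditional modeling and the jitter method of spike resampling. \emph{J. Neurophysiol.} 107, 2012.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{chen} Y. Chen, F. Li, A. Schneider, Y. Nevmyvaka, A. Amarasingham and H. Lam. Short-term temporal dependency detection under heterogeneous event dynamic with Hawkes processes. arXiv:2305.18412, 2023.
\bibitem{ch} V. Chernozhukov and H. Hong. An MCMC approach to classical estimation. \emph{J. Econometrics} 115, 2003.
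\bibitem{donnet} S. Donnet, V. Rivoirard and J. Rousseau. Nonparametric Bayesian estimation for multivariate Hawkes processes. \emph{Ann. Statist.} 48, 2020.
\bibitem{duverger} M. Duverger and J. Rousseau. The Bernstein--von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655, 2026.
\bibitem{feller} W. Feller. On a general class of ``contagious'' distributions. \emph{Ann. Math. Statist.} 14, 1943.
\bibitem{filimonov} V. Filimonov and D. Sornette. Apparent criticality and calibration issues in the Hawkes self-excited point process model. \emph{Quant. Finance} 15, 2015.
\bibitem{gn08} E. Gin\'e and R. Nickl. A simple adaptive estimator of the integrated square of a density. \emph{Bernoulli} 14, 2008.
\bibitem{gn} E. Gin\'e and R. Nickl. \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press, 2016.
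\bibitem{hahn} J. Hahn, P. Todd and W. van der Klaauw. Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica} 69, 2001.
\bibitem{hawkes} A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58, 1971.
\bibitem{oakes} A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11, 1974.
\bibitem{jung} J. Jung and K. Lee. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.
\bibitem{last} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{lepperod} M. E. Lepper{\o}d, T. St\"ober, T. Hafting, M. Fyhn and K. P. Kording. Inferring causal connectivity from pairwise recordings and optogenetics. \emph{PLoS Comput. Biol.} 19, 2023.
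\bibitem{mammen} E. Mammen. Nonparametric estimation of locally stationary Hawkes processes. arXiv:1707.04469, 2017.
\bibitem{coxhawkes} X. Miscouridou, S. Bhatt, G. Mohler, S. Flaxman and S. Mishra. Cox-Hawkes: doubly stochastic spatiotemporal Poisson processes. \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem{ms} X. Miscouridou and D. Sulem. Posterior concentration in spatio-temporal Hawkes processes. arXiv:2601.03719, 2026.
\bibitem{mohler} G. Mohler. Modeling and estimation of multi-source clustering in crime and security data. \emph{Ann. Appl. Stat.} 7, 2013.
\bibitem{mossel} E. Mossel and A. Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717, 2026.
\bibitem{neyman} J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1948.
\bibitem{petrillo} G. Petrillo. When is a Hawkes process a Cox process? arXiv:2612.26908, 2026.
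\bibitem{reinhart} A. Reinhart. A review of self-exciting spatio-temporal point processes and their applications. \emph{Statist. Sci.} 33, 2018.
\bibitem{rbs} P. Reynaud-Bouret and S. Schbath. Adaptive estimation for Hawkes processes; application to genome analysis. \emph{Ann. Statist.} 38, 2010.
\bibitem{sulem} D. Sulem, V. Rivoirard and J. Rousseau. Bayesian estimation of nonlinear Hawkes processes. \emph{Bernoulli} 30, 2024.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
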